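\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Inference Beyond Log-Concavity: Optimal Algorithms for Topic Models with Sparse Priors}
\author{Claude}
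\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation explains a document of $N$ words as a mixture of $K$ topics, with a Dirichlet prior of parameter $\alpha$ on the proportions.
Inference takes polynomial time for $\alpha\ge1$. Sontag and Roy proved it hard for extremely small $\alpha$ and left the general case open.
We determine how much accuracy, or how much time, must be given up when $\alpha<1$. Let $s=(1-\alpha)K$.
For $N\ge K$, we show that the posterior of the flat prior is within Kullback--Leibler divergence $D+O(K)$ of the true one, where $D=\frac s2\ln\frac NK+K\ln\frac1\alpha$, and that it yields the log-likelihood within $D/2+O(K)$.
For $\alpha$ bounded away from one, no polynomial-time algorithm improves either leading constant unless $\mathrm{NP}=\mathrm{RP}$.
We then give an accurate sampler, based on random restrictions, that runs in time $(\alpha^{-1}\ln NK)^{O(1+s)}\poly(N,K)$.
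Under Gap-ETH, its exponent has the optimal order for $1-\alpha\le\ln^{-4}K$, and polynomial-time inference extends exactly as far as $s=\Theta(\ln K/\ln\ln K)$.
\end{abstract}

\section{Introduction}

A trained topic model is useful only if one can infer what a new document is about.
In latent Dirichlet allocation (LDA)~\cite{BNJ}, this means computing the posterior of the topics behind the words. The same computation estimates the ancestry of an individual from genetic markers~\cite{PSD}, and its normalizing constant is the held-out likelihood by which models are compared~\cite{WMSM}.
Since a document usually touches few topics, the parameter $\alpha$ of the Dirichlet prior is commonly set below one.
A user then has two options.
Variational methods fix a \emph{time} budget and accept some Kullback--Leibler (KL) divergence from the posterior.
Monte Carlo methods fix the \emph{accuracy} and run for as long as it takes.

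For $\alpha\ge1$ there is no conflict between the two. The posterior of the proportions is log-concave, so it can be sampled and integrated in polynomial time~\cite{LV,SR}.
For $\alpha<1$ the prior density is unbounded near every face of the simplex, and the posterior can have many modes.
Sontag and Roy~\cite{SR} showed that sampling is NP-hard when $\alpha$ is extremely small, and left the complexity for general $\alpha$ open.

A yes-or-no answer would say little about either option. We ask for the smallest error that polynomial time allows, and for the shortest time that a small error requires.
Both turn out to be governed by the total shortfall $s:=(1-\alpha)K$ of the $K$ prior parameters from one.
Elementary arguments leave wide gaps. For constant $\alpha$, cutting every coordinate into dyadic ranges costs $(\ln NK)^{O(K)}$ log-concave integrations. Reweighting samples from the flat prior $\alpha=1$ gives a bound of $(NK)^{O(s)}$, which is polynomial only for bounded $s$.

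We obtain the following results.
\begin{itemize}
\item \textbf{Documents that encode polytopes.} One slack topic per inequality turns any packing polytope into a document. The slack topics integrate out exactly, so the encoding stays accurate even when $\alpha$ is very close to one (Section~\ref{sec:polytope}).
\item \textbf{The best polynomial-time approximation.} The flat-prior posterior is within KL divergence $D+O(K)$ of the true posterior, where $D=\frac s2\ln\frac NK+K\ln\frac1\alpha$. It also gives the log-likelihood within $D/2+O(K)$ (Corollary~\ref{cor:flat}). Both constants are optimal among all polynomial-time algorithms (Theorem~\ref{thm:approx-lb}). In particular, no efficiently optimized and sampled variational family has a better worst-case guarantee.
\item \textbf{A sampler beyond log-concavity.} Random restrictions reduce accurate inference to $(\alpha^{-1}\ln NK)^{O(1+s)}$ log-concave problems (Corollary~\ref{cor:sampler}). The method applies to any log-concave likelihood.
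\item \textbf{The boundary of polynomial time.} Under Gap-ETH, time $(\ln K)^{\Omega(s)}$ is necessary for $s\le K/\ln^4K$ (Theorem~\ref{thm:time-lb}). Inference is therefore polynomial for $s=O(\ln K/\ln\ln K)$ and superpolynomial for $s=\omega(\ln K/\ln\ln K)$.
\end{itemize}

\paragraph{Related Work in Brief.}
The closest work is that of Sontag and Roy~\cite{SR}, which contains the two extreme cases above and also treats maximum a posteriori inference.
Maennel~\cite{Mae} computes the likelihood exactly in time $O(3^N+K2^N)$ and shows that exact computation is as hard as the permanent.
Arora et al.~\cite{AGKMM} recover sparse proportions when the topic matrix is well conditioned and the document is drawn from the model. We make neither assumption.
Appendix~\ref{app:related} describes the origins of the techniques we use.

\section{Sparse Inference as Integration over a Polytope}
\label{sec:polytope}

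We first write the posterior as a log-concave measure times a singular weight. We then show that such measures can describe arbitrary packing polytopes. Appendix~\ref{app:polytope} contains the proofs.

\subsection{Problem Setup}

There are $K\ge2$ topics. A \emph{document} is an explicit list of $N\ge1$ nonzero vectors $x_1,\dots,x_N\in\mathbb Q_{\ge0}^K$, where $x_{ik}$ is the probability of the $i$th word under topic $k$.
Any such list comes from a topic model after a common rescaling, because an unobserved word can take the remaining probability of each topic. We therefore impose no normalization.

For a rational $\alpha\in(0,1]$, write $\gamma:=1-\alpha$ and $s:=\gamma K$.
The model draws $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, then independent topics $z_i\sim\theta$, and then the words. The likelihood and the posterior of $z\in[K]^N$ are
\[
Z_\alpha:=\E\prod_{i=1}^N\inner{\theta}{x_i}
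\qquad\text{and}\qquad
\pi_\alpha(z):=\frac1{Z_\alpha}\,\E\prod_{i=1}^N\theta_{z_i}x_{iz_i}.
\]
Algorithms are randomized, and estimates must be correct with probability at least $2/3$.
As is customary for log-concave samplers, upper bounds count operations on real numbers and suppress rounding. Our reductions produce rational instances.

To let the prior depend on $K$, call $K\mapsto\alpha(K)\in\mathbb Q\cap(0,1)$ a \emph{schedule} if it is computable in time $\poly(K)$, $\alpha(K)\ge K^{-O(1)}$, and $s(K+1)\le2s(K)$ for large $K$.
Examples are every constant, $\alpha=1/K$, and $\alpha=1-1/\lceil\sqrt K\rceil$.

\paragraph{Unnormalized Proportions.}
For $g\in\R_{>0}^K$, let $|g|:=\sum_kg_k$ and
\[
F(g):=e^{-|g|}\prod_{i=1}^N\inner g{x_i},\qquad
I_\alpha:=\int F(g)\prod_kg_k^{-\gamma}\,dg,\qquad
\nu_\alpha(dg):=\frac{F(g)}{I_\alpha}\prod_kg_k^{-\gamma}\,dg.
\]
The function $F$ is log-concave and does not depend on $\alpha$. The next lemma collects standard properties of this representation.

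\begin{lemma}
\label{lem:gamma}
Draw $g\sim\nu_\alpha$, and then independent $z_i$ with $\Prob\{z_i=k\mid g\}\propto g_kx_{ik}$.
\begin{enumerate}
\item[(a)] The pair $(g/|g|,z)$ follows the posterior of $(\theta,z)$, the sum $|g|$ is $\Gam(N+K\alpha)$, and $Z_\alpha=I_\alpha\Gamma(K\alpha)/(\Gamma(\alpha)^K\Gamma(N+K\alpha))$.
\item[(b)] Given $z$, the $g_k$ are independent $\Gam(N_k+\alpha)$ variables, where $N_k:=|\{i:z_i=k\}|$.
\item[(c)] For $\eps\in(0,1/2)$, $a:=(\eps/4K)^{1/\alpha}$ and $b:=2(N+K)/\eps$, we have $\nu_\alpha([a,b]^K)\ge1-\eps$. On this box, $\ln F$ varies by at most $N\ln(b/a)+Kb$.
\end{enumerate}
\end{lemma}

Our algorithms use the following special case of a known result.

\begin{fact}[Lov\'asz and Vempala~\cite{LV}]
\label{fact:lv}
Suppose we can evaluate a positive log-concave function on a box in $\R^K$, and its logarithm varies by at most $H$. In time $\poly(K,H,1/\eps)$, one can sample from the proportional density within total variation $\eps$, and estimate the integral within a factor $1\pm\eps$ with probability $1-\eps$.
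\end{fact}

\subsection{Packing Documents}

\paragraph{Intuition.}
Repeating a word $n$ times holds the total weight that produces it near $n$.
Let one private topic produce this word and no other. Its weight then fills the gap between $n$ and the contribution of the other topics, so it acts as the slack variable of an inequality.
The sparse prior rewards small slack, and repeating the inequality with $m$ private topics raises this reward to the power $m$.

\begin{definition}[Packing document]
\label{def:packing}
Take constraints $\inner{a_j}y\le1$ on $y\in\R_{\ge0}^d$, with $a_j\in\mathbb Q_{\ge0}^d$ and integer \emph{counts} $n_j\ge1$, such that $A_i:=\sum_jn_ja_{ji}>0$ for all $i$.
The document has $d$ \emph{hub} topics, one \emph{slack} topic per constraint, and any number of \emph{idle} topics.
For each $j$, it contains $n_j$ copies of the vector with entry $1$ at slack topic $j$, entry $n_ja_{ji}/A_i$ at hub $i$, and zeros elsewhere.
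\end{definition}

Let $c(l):=\prod_{i=1}^l(1-\gamma/i)$ for integers $l\ge0$, and $c(l):=0$ for $l<0$. With $\Poi(\lambda)$ denoting a Poisson variable of mean $\lambda$, define
\begin{equation}
\label{eq:W}
\Phi_n(u):=\frac{n^\gamma}\alpha\,\E\,c\big(n-\Poi(nu)\big),\qquad
W(dy):=\prod_{i}y_i^{-\gamma}\prod_j\Phi_{n_j}\big(\inner{a_j}y\big)\,dy.
\end{equation}

\begin{lemma}
\label{lem:embed}
For a packing document and $g\sim\nu_\alpha$, the rescaled hub weights $y_i:=g_i/A_i$ have law $W/|W|$, where $|W|:=W(\R_{\ge0}^d)$. Moreover,
$I_\alpha=|W|\,\Gamma(\alpha)^{K-d}\prod_iA_i^\alpha\prod_j(n_j!\,\alpha\,n_j^{-\gamma})$.
\end{lemma}

Lemma~\ref{lem:phi} describes the shape of $\Phi_n$. It behaves like $(1-u)^{-\gamma}$ for $u<1$, reaches a peak of order $n^{\gamma/2}/\alpha$ at $u=1$, and is exponentially small beyond.

\section{Two Algorithms}
\label{sec:alg}

Both algorithms call only the log-concave routines of Fact~\ref{fact:lv}. The first runs in polynomial time, and the second reaches any prescribed accuracy. They are analyzed in Appendix~\ref{app:alg}.

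\subsection{The Flat-Prior Posterior}

The weight $\prod_kg_k^{-\gamma}$ can move mass to regions that $\nu_1$ almost never visits.
However, $N$ words cannot confine $g$ to a region whose relative width in every coordinate is much below $\sqrt{K/N}$.
Averaging the singularity over this width gains a factor of order at most $(N/K)^{\gamma/2}/\alpha$ per topic. For $N\ge K$, we therefore set
\begin{equation}
\label{eq:D}
D:=K\ln\frac{(N/K)^{\gamma/2}}\alpha=\frac s2\ln\frac NK+K\ln\frac1\alpha.
\end{equation}

\begin{theorem}
\label{thm:flat}
Let $N\ge K$, let $\mu$ be the mean of $\nu_1$, and let $\tilde I:=I_1\prod_k\mu_k^{-\gamma}$. Then
\[
0\le\KL(\pi_1\|\pi_\alpha)\le\KL(\nu_1\|\nu_\alpha)\le\ln(I_\alpha/\tilde I)\le D+3.4K.
\]
\end{theorem}

\begin{corollary}
\label{cor:flat}
Given $\alpha$ and a document with $N\ge K$, one can in polynomial time estimate $\ln Z_\alpha$ within $D/2+2K$, and sample $z$ from a law $\hat\pi$ with $\KL(\hat\pi\|\pi_\alpha)\le D+4K$.
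\end{corollary}

\subsection{Sampling by Random Restrictions}

In this subsection, $F$ may be any positive log-concave function on $Q_0:=[a,b]^K$, with $0<a<b$, whose logarithm varies by at most $H$. Let $\lambda$ be the proportional probability measure.
Take exponents $\gamma_k\ge0$ with sum $s>0$, and define
\[
w(g):=\prod_kg_k^{-\gamma_k},\qquad \bar w:=\int w\,d\lambda,\qquad \nu:=w\lambda/\bar w.
\]
Let $S:=\lceil s\rceil$, and let $\Lambda$ be the least power of two that is at least $\max\{32,\ln(b/a)\}$.

\paragraph{Why Few Cuts Suffice.}
Suppose we propose points from $\lambda$ conditioned on a box $Q$. The importance weight of a point $g\in Q$ is $\lambda(Q)w(g)/\bar w$. Call its logarithm $\Psi$; initially $\Psi\le s\Lambda$.
By Jensen's inequality, the coordinates of $g$ lie below their means in $Q$ by an average of at least $\Psi/s$ on a logarithmic scale.
Cutting the box at one such coordinate keeps $g$ and, by log-concavity, lowers $\Psi$ by about the same amount.
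Thus $\Psi$ decays geometrically, and $O(S\ln\Lambda)$ cuts bring it down to $O(S)$.

\paragraph{Guessing the Cuts.}
The algorithm does not know $g$, and guessing one specific coordinate would cost a factor $K$ per cut.
But either many coordinates admit a shallow cut, or a few admit a deep one that makes more progress.
Drawing the depth from a law with a polynomial tail covers both cases at a constant cost per unit of progress.

\begin{algorithm}[ht]
\caption{Random restriction}
\label{alg:box}
\begin{algorithmic}[1]
\State $Q\gets Q_0$
\For{$\beta=\Lambda/2,\Lambda/4,\dots,16$}
  \State Draw $T$ uniformly from $\{0,\dots,4S\}$
  \For{$i=1,\dots,T$}
    \State Draw $k$ with probability $\gamma_k/s$, and $j\in[\Lambda]$ with probability $\propto1/(j(j+1))$
    \State Draw $X$ from $\lambda(\cdot\mid Q)$ within total variation $1/4$, and set $u\gets4X_ke^{-j\beta/2}$
    \If{$u>a$} $Q\gets Q\cap\{g:g_k\le u\}$ \EndIf
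  \EndFor
\EndFor
\State \Return $Q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Covering]
\label{lem:cover}
Fix any $g$ in the interior of $Q_0$. With probability at least $\Lambda^{-56S}$, the box returned by Algorithm~\ref{alg:box} satisfies $g\in Q$ and $\lambda(Q)w(g)\le e^{16S}\bar w$.
\end{lemma}

Importance resampling from a mixture of independent boxes now gives a sampler.

\begin{theorem}
\label{thm:sampler}
In time $\Lambda^{O(S)}\poly(K,H,1/\eps)$, one can sample from $\nu$ within total variation $\eps$ and estimate $\int_{Q_0}Fw$ within a factor $1\pm\eps$.
\end{theorem}

\begin{corollary}
\label{cor:sampler}
For every document and $\eps\in(0,1/2)$, one can sample the posterior of $(\theta,z)$ within total variation $\eps$, and estimate $Z_\alpha$ within a factor $1\pm\eps$, in time
\[
\big(\alpha^{-1}\ln(NK/\eps)\big)^{O(1+s)}\poly(N,K,1/\eps).
\]
For a schedule with $s=O(\ln K/\ln\ln K)$, this is $\poly(N,K,1/\eps)$.
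\end{corollary}

\section{Matching Lower Bounds}
\label{sec:lb}

We now use packing documents to show that neither guarantee can be improved. The reductions are in Appendix~\ref{app:lb}.

\paragraph{Accuracy in Polynomial Time.}
The next theorem covers every constant $\alpha<1$, sparser priors such as $\alpha=1/K$, and priors that approach one slowly. In its setting $D/K\to\infty$, so the $O(K)$ terms of Corollary~\ref{cor:flat} are negligible.

\begin{theorem}
\label{thm:approx-lb}
Fix rationals $a>0$ and $\eps\in(0,1)$, and a schedule with $(1-\alpha)\ln K\to\infty$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm does either of the following on all documents with large $K$ and $K^{1+a}/2\le N\le K^{1+a}$:
\begin{enumerate}
\item[(a)] estimate $\ln Z_\alpha$ within $(1-\eps)D/2$;
\item[(b)] sample $z$ from a law $\hat\pi$ with $\KL(\hat\pi\|\pi_\alpha)\le(1-\eps)D$.
\end{enumerate}
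\end{theorem}

Part (b) does not require $\hat\pi$ to have a computable density, so it also applies to Markov chains stopped after polynomially many steps.

\paragraph{Time at Constant Accuracy.}
We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Din,MR}.
It asserts that there are $\eps_0,c_0\in(0,1)$ with the following property. Call a 3-CNF formula with $M$ clauses \emph{far} if every assignment violates at least $\eps_0M$ clauses. Then no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable formulas from far ones.
By the linear-size reduction of~\cite{PY}, we may and do assume that every variable occurs in $O(1)$ clauses.

To match Corollary~\ref{cor:sampler}, a constant amount of shortfall must encode $\Omega(\ln\ln K)$ bits.
We use two slacks whose product is bounded below. The prior drives the product to its minimum but is indifferent to how it is split between them.
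There are $(\ln K)^{\Omega(1)}$ well-separated splits, and they serve as the labels of one variable. Write $\bar s:=\min\{s,K/\ln^4K\}$.

\begin{lemma}
\label{lem:reduction}
For every schedule there is $c_1>0$ such that the following holds for large $K$.
From a formula with $\ln K\le M\le c_1\bar s\ln\ln K$ clauses, one can compute in time $\poly(K)$ a document with $K$ topics and $K^7\le N\le2K^7$.
The posterior mean of $\theta_1$ is at least $0.99$ if the formula is far, and at most $0.01$ if it is satisfiable.
\end{lemma}

\begin{theorem}
\label{thm:time-lb}
Assume Gap-ETH, and fix a schedule with $s=\omega(\ln K/\ln\ln K)$. There is $c>0$ such that no algorithm running in time $O((\ln K)^{c\bar s})$ on documents with $N\le3K^7$ can sample $\pi_\alpha$ within total variation $1/4$, estimate the posterior mean of $\theta_1$ within $0.4$, or estimate $Z_\alpha$ within a factor $2$.
In particular, none of these tasks has a polynomial-time algorithm.
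\end{theorem}

Thus, for $s=\omega(\ln K/\ln\ln K)$ with $s\le K/\ln^4K$, inference on documents with $N\le3K^7$ has complexity $(\ln K)^{\Theta(s)}$.

\section{Discussion}

We measured the computational cost of a sparse Dirichlet prior in two ways.
In polynomial time, the best worst-case KL divergence is $(1+o(1))D$, and it is attained by ignoring sparsity altogether.
At fixed accuracy, random restrictions carry polynomial-time inference past the log-concave range, up to $s=\Theta(\ln K/\ln\ln K)$, and under Gap-ETH no algorithm goes further.

\paragraph{Limitations and Open Questions.}
For $1-\alpha>\ln^{-4}K$, including constant $\alpha$, our bounds determine the logarithm of the running time only up to a polylogarithmic factor in $K$.
The optimal approximation error for documents shorter than $K$ remains open.
The lower bounds are conditional and concern worst-case documents.
Finally, we have not optimized the polynomials or the constant in Lemma~\ref{lem:cover}, and we make no claim about practical speed.

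\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Sampling by decomposition:}
Writing a measure as a mixture of a moderate number of simple ones is a familiar strategy for spin systems~\cite{Eld,KLR}.
Subset simulation~\cite{AB} also reaches rare regions through nested sets whose thresholds come from samples.
We combine the boxes by multiple importance sampling~\cite{VG}, with a truncation argument of the kind used in~\cite{CD}.
The small-ball inequality~\eqref{eq:smallball} and the bound on $\E[-\ln G]$ in Appendix~\ref{app:flat} are forms of known facts on log-concave measures~\cite{Lat,Fra}; we include their short proofs.

\paragraph{Hardness from concave penalties:}
That a concave penalty favors the vertices of a polytope underlies the hardness of $L_p$ minimization~\cite{GJY}, and Sontag and Roy~\cite{SR} already connect sparse priors to covering problems.
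The conflicts between partial assignments in Appendix~\ref{app:reduction} come from~\cite{FGLSS}, and grouping clauses is standard in reductions from Gap-ETH~\cite{CCK}.

\paragraph{Universal portfolios:}
If the $x_i$ are price relatives, $Z_\alpha$ is the wealth of the Dirichlet-weighted universal portfolio~\cite{CO}. Kalai and Vempala~\cite{KV} used log-concavity to implement the case $\alpha=1$. For $\alpha=1/2$, our results put the optimal polynomial-time error in the log-wealth at $(1+o(1))\frac K8\ln\frac NK$.

\section{Proofs for Section~\ref{sec:polytope}}
\label{app:polytope}

\subsection{Proof of Lemma~\ref{lem:gamma}}

The pair $(g,z)$ has density proportional to $\prod_ix_{iz_i}\prod_kg_k^{N_k+\alpha-1}e^{-g_k}$, which gives (b).
Substituting $g=R\theta$ with $R=|g|$ splits off the factor $R^{N+K\alpha-1}e^{-R}\,dR$ and gives (a).
By (b), each $g_k$ stochastically dominates a $\Gam(\alpha)$ variable, so $\Prob\{g_k<a\}\le a^\alpha/\Gamma(\alpha+1)\le\eps/(2K)$.
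By (a) and Markov's inequality, $\Prob\{|g|>b\}\le\eps/2$.
On the box, each $\ln\inner g{x_i}$ varies by at most $\ln(b/a)$, and $|g|$ by at most $Kb$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

Let $\lambda_j:=n_j\inner{a_j}y$, and let $h_j$ be the weight of slack topic $j$.
The $j$th word has inner product $h_j+\lambda_j$ with $g$, and the hub weights sum to $\sum_j\lambda_j$.
Apart from the idle topics, we thus have $F(g)=\prod_j(h_j+\lambda_j)^{n_j}e^{-h_j-\lambda_j}$.
Since $c(l)=\Gamma(l+\alpha)/(\Gamma(\alpha)\,l!)$, the binomial theorem gives
\[
\int_0^\infty(h+\lambda)^ne^{-h-\lambda}h^{-\gamma}\,dh
=\sum_{l=0}^n\binom nl\lambda^{n-l}e^{-\lambda}\Gamma(l+\alpha)
=n!\,\Gamma(\alpha)\,\E\,c(n-\Poi(\lambda)).
\]
Each idle topic contributes $\Gamma(\alpha)$, and each hub contributes $g_i^{-\gamma}dg_i=A_i^\alpha y_i^{-\gamma}dy_i$. \qed

\subsection{The Shape of One Constraint}

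\begin{lemma}
\label{lem:phi}
Let $\xi\in(0,1]$, $P_n(u):=\Prob\{\Poi(nu)\le n\}$, $e_n:=2e^{-n\xi^2/16}$, and $\rho_n:=n^{\gamma/2}/\alpha$.
\begin{enumerate}
\item[(a)] $\Phi_n\le(n^\gamma/\alpha)P_n$. Also $P_n(u)\le e^{-n\xi^2/4}$ for $u\ge1+\xi$, and $\int_0^\infty u^{-\gamma}P_n(u)\,du\le3/\alpha$.
\item[(b)] If $p:=1-u\ge\xi$, then $(1-e_n)(2p)^{-\gamma}\le\Phi_n(u)\le(4/p)^\gamma+e_nn/\alpha$.
\item[(c)] For an absolute constant $C$ and all $n\ge C$, we have $\Phi_n\le C\rho_n$ everywhere, $\Phi_n\ge1/C$ on $[0,1]$, and $\Phi_n\ge\rho_n/C$ on $[1-n^{-1/2},1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $c(0)=1,c(1)=\alpha,c(2),\dots$ is nonincreasing.
Multiplying the inequalities $(1-1/i)^\gamma\le1-\gamma/i\le(1+1/i)^{-\gamma}$ over $2\le i\le l$ gives the first part of
\begin{equation}
\label{eq:c}
\alpha l^{-\gamma}\le c(l)\le2^\gamma\alpha l^{-\gamma}
\quad\text{and}\quad
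(l+1)^\alpha\le\sum_{i=0}^lc(i)\le(el)^\alpha\qquad(l\ge1).
\end{equation}
For the second part, the sum equals $\prod_{i=1}^l(1+\alpha/i)$ by induction, and $(1+1/i)^\alpha\le1+\alpha/i\le e^{\alpha/i}$.
We also use the Chernoff bounds $\Prob\{\Poi(\lambda)\le\lambda-x\}\le e^{-x^2/(2\lambda)}$ and $\Prob\{|\Poi(\lambda)-\lambda|\ge x\}\le2e^{-x^2/(2\lambda+2x)}$.

(a) The first claim follows from $c\le1$. The second follows from the lower tail bound at $u=1+\xi$, as $P_n$ decreases. The integral is at most $\int_0^1u^{-\gamma}du+\int_0^\infty P_n=1/\alpha+(n+1)/n$.

(b) With probability at least $1-e_n$, the integer $n-\Poi(nu)$ is within $n\xi/2$ of $np$, and hence lies in $[np/2,2np]$. Use~\eqref{eq:c} on this event and $0\le c\le1$ outside it.

(c) For $u<1/2$, the upper bound follows from (b) with $\xi=1/2$.
For $u\ge1/2$, each value of $\Poi(nu)$ has probability $O(n^{-1/2})$. Splitting the expectation at $l=\sqrt n$ and using~\eqref{eq:c},
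\[
\E\,c(n-\Poi(nu))\le O(n^{-1/2})\sum_{l\le\sqrt n}c(l)+2n^{-\gamma/2}=O(n^{-\gamma/2}).
\]
For $u\le1$, we have $\Phi_n(u)\ge P_n(1)$ because $c(n)\ge\alpha n^{-\gamma}$, and $P_n(1)\to1/2$.
For $u\in[1-n^{-1/2},1]$, each integer in $[n-\sqrt n,n]$ is within $\sqrt n$ of $nu$, and has probability $\Omega(n^{-1/2})$ by Stirling's formula. By~\eqref{eq:c}, the expectation is then $\Omega(n^{-\gamma/2})$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}
\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:flat}}
\label{app:flat}

The law of $z$ given $g$ does not depend on $\alpha$, so data processing gives the second inequality. The third follows from
$\KL(\nu_1\|\nu_\alpha)=\ln(I_\alpha/I_1)+\gamma\sum_k\E_{\nu_1}\ln g_k$ and Jensen's inequality. It remains to prove the last.

\paragraph{Centering.}
The function $\ln F(g)+\sum_k\ln g_k$ tends to $-\infty$ at the boundary of the orthant and at infinity, so it has a maximizer $g^*$.
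Substitute $g_k=g_k^*y_k$ and let $G(y):=F(g)/F(g^*)$. Then
\[
\ln G(y)=\sum_{i=1}^N\ln\inner{v_i}y-\inner{g^*}{y-\one}
\]
for probability vectors $v_i$, and stationarity gives $\nabla\ln G(\one)=-\one$. By concavity,
\begin{equation}
\label{eq:G-up}
\ln G(y)\le K-\sum_ky_k\le K.
\end{equation}
Let $\delta:=\frac12\sqrt{K/N}\le\frac12$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$,
\begin{equation}
\label{eq:G-low}
\ln G(y)\ge-\sum_k(y_k-1)-N\delta^2\ge-K\qquad\text{whenever }\|y-\one\|_\infty\le\delta.
\end{equation}

\paragraph{Averaging the Singularity.}
Let $y,y'$ be positive vectors with $\|y-y'\|_\infty\le\delta$. The point $(y+\one)/2$ is the midpoint of $y'$ and $\one+y-y'$. Log-concavity, \eqref{eq:G-low} and~\eqref{eq:G-up} give
\[
G\big((y+\one)/2\big)\ge\sqrt{e^{-K}G(y')}\ge e^{-K}G(y').
\]
Tile the orthant with cubes $C$ of side $\delta$. Taking the supremum over $y'\in C$ and integrating over $y\in C$,
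\[
\sum_C\delta^K\sup_CG\le e^K\int G\big((y+\one)/2\big)\,dy\le(2e)^K\int G.
\]
On every cube, $\int_C\prod_ky_k^{-\gamma}dy\le(\delta^\alpha/\alpha)^K$. Hence
\begin{equation}
\label{eq:ratio}
\frac{I_\alpha}{I_1}\prod_k(g_k^*)^\gamma=\frac{\int G(y)\prod_ky_k^{-\gamma}dy}{\int G}\le\Big(\frac{2e\,\delta^{-\gamma}}\alpha\Big)^K\le(4e)^Ke^D.
\end{equation}

\paragraph{From the Center to the Mean.}
Since $G(\one)=1$, log-concavity gives $\sqrt{G(y)}\le G((y+\one)/2)$. So $\E_{\nu_1}G^{-1/2}\le2^K$, and Jensen's inequality gives $\E_{\nu_1}[-\ln G]\le2K\ln2$.
By~\eqref{eq:G-up}, $\sum_k\mu_k/g_k^*\le(1+2\ln2)K\le eK$.
The inequality of arithmetic and geometric means yields $\prod_k(\mu_k/g_k^*)^\gamma\le e^K$.
Multiplying by~\eqref{eq:ratio} gives $\ln(I_\alpha/\tilde I)\le D+(2+\ln4)K\le D+3.4K$. \qed

\subsection{Proof of Corollary~\ref{cor:flat}}

The product $\mu_kI_1$ is the integral $I_1$ of the document extended by the $k$th unit vector, a device also used in~\cite{Mae}.
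Fact~\ref{fact:lv} and Lemma~\ref{lem:gamma}(c), both at $\alpha=1$, therefore give $\ln\tilde I$ within $1/2$ in polynomial time.
Adding $D/2+1.7K$ estimates $\ln I_\alpha$ within $D/2+1.7K+1/2$. Lemma~\ref{lem:gamma}(a) converts this into the claimed estimate of $\ln Z_\alpha$.

For sampling, draw a positive $g$ within total variation $\eps$ of $\nu_1$, and then draw $z$ given $g$.
Its law $\hat\pi$ is within $\eps$ of $\pi_1$ and lives on the support of $\pi_\alpha$. On this support, $\ln(1/\pi_\alpha)\le L$ for some $L$ polynomial in the input length.
By coupling and Fano's inequality, the entropies of $\hat\pi$ and $\pi_1$ differ by at most $\eps N\ln K+\ln2$. Thus
\[
\KL(\hat\pi\|\pi_\alpha)\le\KL(\pi_1\|\pi_\alpha)+\eps(L+N\ln K)+\ln2,
\]
which is at most $D+4K$ for a suitable inverse polynomial $\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

If $Y\ge0$ has a log-concave density and mean $\mu$, then
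\begin{equation}
\label{eq:smallball}
\Prob\{Y\le t\mu\}\le t\qquad\text{for }t\in[0,1].
\end{equation}
Indeed, $h(x):=-\ln\Prob\{Y>x\}$ is convex with $h(0)=0$, and $h(Y)$ is a standard exponential variable. So $h(\mu)\le1$ by Jensen's inequality, and $\Prob\{Y\le t\mu\}\le h(t\mu)\le t$.
Marginals of log-concave densities are log-concave, so this applies to each coordinate under $\lambda(\cdot\mid Q)$.

\paragraph{One Cut.}
Let $\Psi(Q):=\ln(\lambda(Q)w(g)/\bar w)$, so that $\Psi(Q_0)\le S\Lambda$.
Suppose that $g\in Q$ and $\Psi(Q)>S\beta$, with $\beta\ge16$.
Let $\mu$ be the mean of $\lambda(\cdot\mid Q)$, and let $d_k:=\ln(\mu_k/g_k)\le\Lambda$.
As $w$ is convex, $\bar w\ge\lambda(Q)w(\mu)$, and hence $\Psi(Q)\le\sum_k\gamma_kd_k$.
For the random coordinate $k$ of the algorithm, this gives $\E\,d_k>\beta$.
On the other hand,
\[
d_k\le\frac\beta2\Big(1+\sum_{j=1}^\Lambda\one\{d_k\ge j\beta/2\}\Big),
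\]
so $\sum_{j=1}^\Lambda\Prob\{d_k\ge j\beta/2\}>1$.
Since $\sum_j1/(j(j+1))\le1$, there is a least $j^*\in[\Lambda]$ with $\Prob\{d_k\ge j^*\beta/2\}\ge1/(j^*(j^*+1))$.

Call the next cut \emph{successful} if $j=j^*$, $d_k\ge j\beta/2$, and $\mu_k/4\le X_k\le4\mu_k$.
Given $k$, the last event has probability at least $1/4$, by~\eqref{eq:smallball}, Markov's inequality and the accuracy of $X$.
The cut thus succeeds with probability at least $1/\chi(j^*)$, where
\[
\chi(j):=4j^2(j+1)^2\le\min\{16^j,\Lambda^5\}.
\]
On success,
\[
a<g_k\le\mu_ke^{-j\beta/2}\le u\le16\mu_ke^{-j\beta/2}\le\mu_ke^{-j\beta/4}.
\]
So the cut is made and keeps $g$. By~\eqref{eq:smallball}, it lowers $\Psi$ by at least $j\beta/4$.

\paragraph{All Cuts.}
Consider an ideal process that knows $g$. In stage $\beta$, it makes cuts as in the algorithm for as long as $\Psi>S\beta$, and it fails at the first unsuccessful cut.
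If it never fails, it starts each stage with $\Psi\le2S\beta$, and it ends with $g\in Q$ and $\Psi\le16S$.

Before any cut, the depths $j$ of the earlier cuts in the same stage sum to less than $4S$.
A stage therefore has at most $4S$ cuts, and its cuts of depth below $8S$ have total depth below $12S$.
A successful cut of depth at least $8S$ makes $\Psi\le0$, so it is the last cut of the whole process.
Along every run without failure, we conclude that
\[
\prod\chi(j^*)\le\Lambda^5\cdot16^{12S\log_2\Lambda}\le\Lambda^{53S}.
\]
The running product of the $\chi(j^*)$, multiplied by the indicator of no failure so far, is a submartingale that starts at $1$ and has a bounded number of steps. Hence the process avoids failure with probability at least $\Lambda^{-53S}$.

Run the algorithm and the ideal process with the same random seeds for the cuts.
They agree if every $T$ equals the number of ideal cuts in its stage.
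The variables $T$ are independent of the seeds, so this has conditional probability at least $(4S+1)^{-\log_2\Lambda}\ge\Lambda^{-3S}$. \qed

\subsection{Proof of Theorem~\ref{thm:sampler}}

It suffices to obtain error $O(\eps)$ for small $\eps$.
Draw $m:=\lceil2\Lambda^{56S}\ln(1/\eps)\rceil$ independent boxes $Q_1,\dots,Q_m$.
Let $U$ be the set of points for which some box satisfies the conclusion of Lemma~\ref{lem:cover}.
Each interior point lies outside $U$ with probability at most $\eps^2$. By Fubini's theorem and Markov's inequality, $\nu(U)\ge1-\eps$ with probability at least $1-\eps$.

Set $V:=3me^{16S}$, $n:=\lceil V/\eps^3\rceil$ and $\eps':=\eps/n$.
By Fact~\ref{fact:lv}, compute estimates $\ell_i$ of $\int_{Q_i}F$ that are all within a factor $1\pm\eps'$, with probability at least $1-\eps$. Condition on both events, and define
\[
h(g):=\frac1m\sum_{i=1}^m\frac{\one\{g\in Q_i\}}{\ell_i},\qquad
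\zeta:=\int Fh=1\pm O(\eps'),\qquad I:=\int_{Q_0}Fw.
\]
Choosing a uniform $i$ and sampling within $\eps'$ of $\lambda(\cdot\mid Q_i)$ simulates the density $Fh/\zeta$ within total variation $O(\eps')$.
At a total cost of $O(\eps)$, we may thus assume that we have exact independent samples $X_1,\dots,X_n$ from it.

On the union of the boxes, the density of $\nu$ relative to this proposal is $v:=\zeta w/(hI)$. We have $\E\,v(X_1)\le1$. If $g\in U$ and $Q_i$ is its box, then $v(g)\le\zeta m\ell_iw(g)/I\le V$.

To sample, return $X_i$ with probability proportional to $w(X_i)/h(X_i)$. For every event $A$, symmetry and Jensen's inequality give
\[
\Prob\{\text{output}\in A\}=n\,\E\frac{\one_A(X_1)v(X_1)}{\sum_iv(X_i)}
\ge n\,\E\frac{\one_A(X_1)v(X_1)}{v(X_1)+n-1}\ge\frac n{n+V}\,\nu(A\cap U)\ge\nu(A)-2\eps.
\]
To estimate $I$, return the average of $w(X_i)/h(X_i)$, which is $I/\zeta$ times the average of $v(X_i)$.
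The average of $v\one_U$ has mean $\nu(U)\in[1-\eps,1]$ and variance at most $V/n\le\eps^3$.
The average of $v\one_{U^c}$ has mean at most $\eps$.
By the inequalities of Chebyshev and Markov, the relative error is $O(\eps)$ with probability at least $0.9-O(\eps)$.
All of $m$, $n$ and $1/\eps'$ are at most $\Lambda^{O(S)}\poly(1/\eps)$, which gives the running time. \qed

\subsection{Proof of Corollary~\ref{cor:sampler}}

For $\alpha=1$, use Fact~\ref{fact:lv} and Lemma~\ref{lem:gamma}.
Otherwise, apply Theorem~\ref{thm:sampler} on the box of Lemma~\ref{lem:gamma}(c), where $\Lambda=O(\alpha^{-1}\ln(NK/\eps))$, and convert the output by Lemma~\ref{lem:gamma}(a).
If $s=O(\ln K/\ln\ln K)$, then $\alpha\ge1/2$ for large $K$. The function $\ln x/\ln\ln x$ increases for $x\ge16$, so $s\ln\ln(NK/\eps)=O(\ln(NK/\eps))$. \qed

\section{Proofs for Section~\ref{sec:lb}}
\label{app:lb}

Throughout, $K$ is large, and implied constants may depend on the schedule and on the fixed parameters.

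\subsection{Proof of Theorem~\ref{thm:approx-lb}}

A set of vertices of a hypergraph is \emph{independent} if it contains no edge.

\begin{fact}[Dinur, Guruswami, Khot and Regev~\cite{DGKR}]
For every $\eta>0$ there is $k$ such that it is NP-hard to distinguish $k$-uniform hypergraphs with an independent set containing a $1-\eta$ fraction of the vertices (\textsc{yes}) from those in which every independent set contains at most an $\eta$ fraction (\textsc{no}).
\end{fact}

This is the content of Lemmas 4.2 and 4.3 in the arXiv version of~\cite{DGKR}. As noted there, vertex weights are removed by duplication. We take $\eta:=\eps/4$.

\paragraph{The Document.}
Let $h$ be the number of vertices plus the number of edges. Replace the hypergraph by $h^{\lceil3/a\rceil}$ disjoint copies, which preserves both cases. Let the result have $r$ vertices and $r'$ edges, and set $m:=h^2$.
Use one hub per vertex, and the constraints
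\[
y_v\le1\quad(m\text{ times for each vertex }v),\qquad
\frac1{k-1/2}\sum_{v\in e}y_v\le1\quad(\text{once for each edge }e).
\]
Then $K=r+rm+r'$. Give every constraint the count $n:=\lfloor K^a\rfloor\ge h^3$.
We have $\ln K=O(\ln h)$ and $(r+r')\ln K=o(K)$. So $N=n(K-r)$ lies in the required range, and
\[
rm\ln\rho_n=D+O(K),\qquad(n/\alpha)^{r+r'}=e^{O(K)},\qquad K=o(D).
\]

\paragraph{Mass Near a Large Independent Set.}
In the \textsc{yes} case, take $y_v\in[1-n^{-1/2},1]$ on the independent set and $y_v\in[0,1/2]$ elsewhere.
This box satisfies all constraints and has volume at least $n^{-r/2}$. Lemma~\ref{lem:phi}(c) gives
\begin{equation}
\label{eq:yes}
\ln|W|\ge(1-\eta)D-O(K).
\end{equation}

\paragraph{Mass Elsewhere.}
Let $U(y):=\{v:y_v>1-1/(4k)\}$, and let $t(y)$ be the number of edges inside $U(y)$. Define
\[
\mathcal B:=\{y:|U(y)|\le\eta r+t(y)\}.
\]
If $y\notin\mathcal B$, deleting one vertex from each edge inside $U(y)$ leaves an independent set of more than $\eta r$ vertices.

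We bound the factors in~\eqref{eq:W} by Lemma~\ref{lem:phi} with $\xi=1/(4k)$.
Every edge factor is at most $n/\alpha$. An edge inside $U(y)$ has argument at least $1+\xi$, which gives an additional factor $e^{-n/(64k^2)}$.
A vertex factor is $O(\rho_n)$ for $v\in U(y)$ and $O(1)$ otherwise.
Set aside one factor per vertex, for which $\int y_v^{-\gamma}\Phi_n(y_v)\,dy_v\le3n/\alpha^2$. On $\mathcal B$, the product of all other factors is at most
\[
e^{O(K)}\rho_n^{m(\eta r+t(y))}e^{-n\,t(y)/(64k^2)}\le e^{\eta D+O(K)},
\]
because $m\ln\rho_n=O(h^2\ln h)=o(n)$. In both cases, therefore,
\begin{equation}
\label{eq:no}
\ln W(\mathcal B)\le\eta D+O(K).
\end{equation}

\paragraph{Part (a).}
In the \textsc{no} case, $\mathcal B$ is the whole orthant.
The bounds~\eqref{eq:yes} and~\eqref{eq:no} on $\ln|W|$ are $(1-\eps/2)D-O(K)$ apart.
By Lemmas~\ref{lem:gamma} and~\ref{lem:embed}, $\ln Z_\alpha-\ln|W|$ is explicit. An estimate within $(1-\eps)D/2$ thus separates the cases. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

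\paragraph{Part (b).}
In the \textsc{yes} case, $\mathcal B$ has posterior probability at most $e^{-(1-3\eta)D}$.
Draw $z\sim\hat\pi$, then draw $g$ given $z$ as in Lemma~\ref{lem:gamma}(b), and let $p$ be the probability that $y\in\mathcal B$. By data processing,
\[
(1-4\eta)D\ge\KL(\hat\pi\|\pi_\alpha)\ge p\,(1-3\eta)D-\ln2.
\]
So $p\le1-\eta/2$. With probability at least $\eta/2$, we therefore find an independent set of more than $\eta r$ vertices, which cannot exist in the \textsc{no} case.
Only the set $U(y)$ has to be drawn. Given $z$, its indicators are independent, and their probabilities can be computed to any inverse polynomial accuracy. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}

\paragraph{Parameters.}
We choose $c_1\le1/120$ at the end; no implied constant depends on it. Set
\begin{gather*}
B:=\lceil\ln K\rceil,\qquad t:=\lfloor\tfrac15\ln\ln K\rfloor,\qquad q:=8^t\le\sqrt{\ln K},\qquad\delta:=B^{-(q+1)}=K^{-o(1)},\\
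r:=\lceil M/t\rceil,\qquad m:=\lfloor K/(4r)\rfloor,\qquad\sigma:=\gamma m,\qquad\tau:=\sigma-1,\qquad\tau_0:=\sigma r-1.
\end{gather*}
The bounds on $M$ give $q+1\le r\le12c_1\bar s$. Since $m\ge K/(5r)$, we get $m\ge\ln^4K$ and $\sigma\ge1/(60c_1)\ge2$. With $\kappa:=\eps_0/2$, define
\[
\Delta:=B^{\kappa\tau r/2}\qquad\text{and}\qquad\Theta:=\delta^{-\tau r}/\Delta\ge\Delta.
\]
Let $\delta_0$ be a power of two within a factor $2$ of $\Theta^{-1/\tau_0}=(\delta B^{\kappa/2})^{\tau r/\tau_0}$.
As $\tau r/\tau_0\in[1/2,1]$, we have $\delta\le\delta_0=o(1)$. Also $\delta_0^{-\tau_0}=\Theta e^{\pm O(\sigma r)}$.

\paragraph{Labels.}
Split the clauses into $r$ groups of at most $t$. Each group has at most $q$ satisfying assignments to its variables.
If some group has none, the formula is unsatisfiable, and we output $K^7$ copies of the first unit vector.
Otherwise, map the labels $[q]$ onto the satisfying assignments of each group.

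Two labeled groups $(v,\ell)$ and $(\tilde v,\tilde\ell)$ with $v\ne\tilde v$ \emph{conflict} if their assignments disagree on a variable. There are $O(rtq^2)$ conflicts, because variables have boundedly many occurrences.
A satisfiable formula has a conflict-free labeling of all groups.
For a far formula, every conflict-free partial labeling omits at least $\eps_0M/t\ge\kappa r$ groups.

\paragraph{The Document.}
There are $d=2r+1$ hubs, namely $y_0$ and $y_v,y_v'$ for $v\in[r]$. Write $p:=\one-y$ and
\[
u_{v,\ell}:=B^\ell p_v,\qquad u'_{v,\ell}:=B^{q+1-\ell}p_v',\qquad\text{so that}\quad p_vp_v'=\delta\,u_{v,\ell}u'_{v,\ell}.
\]
The \emph{heavy} constraints are $y_v\le1$ and $y_v'\le1$, each repeated $m$ times, and $y_0\le1$, repeated $rm$ times.
The \emph{light} constraints appear once each:
\begin{enumerate}
\item[(L1)] $p_0\ge\delta_0$, and $p_v\ge B^{-q}$ and $p_v'\ge B^{-q}$ for all $v$;
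\item[(L2)] $u_{v,\ell}+u'_{v,\ell+1}\ge1$ for all $v$ and $1\le\ell<q$;
\item[(L3)] $u_{v,\ell}+u'_{v,\ell}+u_{\tilde v,\tilde\ell}+u'_{\tilde v,\tilde\ell}\ge B$ for every conflict;
\item[(L4)] $2p_v+p_0\ge1$ and $2p_v'+p_0\ge1$ for all $v$;
\item[(L5)] $p_0\ge0$.
\end{enumerate}
Each light constraint reads $\inner bp\ge b_0$, with $b\ge0$ and $1/2\le|b|-b_0\le4B^q$.
It has the packing form $\inner ay\le1$ with $a:=b/(|b|-b_0)$, because $1-\inner ay=(\inner bp-b_0)/(|b|-b_0)$.
Call $\inner bp-b_0$ its \emph{margin}, and let $\xi:=1/K$. Since $4B^q\xi\le\delta/2$,
\begin{equation}
\label{eq:margin}
\inner ay\le1+\xi\ \Longrightarrow\ \text{margin}\ge-\delta/2,
\qquad
\text{margin}\ge\delta\ \Longrightarrow\ \inner ay\le1-\xi.
\end{equation}

Constraint (L5) has count $K^7$, and all others have count $K^5$.
There are $J=O(r\ln^2K)$ light constraints, so we have used $d+3rm+J\le K$ topics. Idle topics make up the rest.
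Topic $1$ is the hub $y_0$. The document has $K^7\le N\le K^7+K^6$ words and is computable in time $\poly(K)$.

\paragraph{Simplifying the Measure.}
We write $\cE$ for any factor of the form $e^{O(\sigma r)}B^{O(r)}$. Define
\[
f(y):=p_0^{-\tau_0}\prod_v(p_vp_v')^{-\tau}\qquad\text{and}\qquad\omega(dy):=\prod_{\text{hubs }i}\frac{y_i^{-\gamma}\,dy_i}{p_i}.
\]
Let $P$ be the set of $y\ge0$ with $\inner ay\le1+\xi$ for all light constraints. Let $P^-\subseteq P$ be the set on which all margins are at least $\delta$. We claim that
\begin{equation}
\label{eq:simple}
W(P^c)\le1,\qquad\omega(P)\le\cE,\qquad\frac{dW}{d\omega}\le\cE f\ \text{ on }P,\qquad\frac{dW}{d\omega}\ge\frac f\cE\ \text{ on }P^-.
\end{equation}

For the first claim, apply Lemma~\ref{lem:phi}(a) to all factors. Use the tail bound for a violated light constraint, and the integral bound for one heavy constraint per hub. This gives $W(P^c)\le(K^7/\alpha)^K(3/\alpha)^de^{-K^3/4}\le1$.

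Next, $\ln(1/\alpha)=O(\gamma\ln K)$. Indeed, it is at most $2\gamma$ if $\gamma\le1/2$, and it is $O(\ln K)$ in any case.
Since $(J+d)\ln K=O(rm)$, it follows that $(K^{7\gamma}/\alpha)^{J+d}=e^{O(\sigma r)}$.
On $P$, (L1) and~\eqref{eq:margin} give $p_0\ge\delta_0/2$ and $p_v,p_v'\ge B^{-q}/2$, so every $p_i\ge\delta/2\ge\xi$. Hence
\[
\omega(P)\le\big(2/\alpha+2\ln(1/\delta)\big)^d\le(4B/\alpha)^d\le\cE.
\]
By Lemma~\ref{lem:phi}(b), with $e_n\le2e^{-K^3/16}$, the heavy factors multiply on $P$ to
\[
e^{\pm O(\sigma r)}\,p_0^{-\sigma r}\prod_v(p_vp_v')^{-\sigma}=e^{\pm O(\sigma r)}f(y)\prod_ip_i^{-1}.
\]
By Lemma~\ref{lem:phi}(a), the light factors multiply to at most $(K^{7\gamma}/\alpha)^J=e^{O(\sigma r)}$.
On $P^-$, they multiply to at least $2^{-\gamma J-1}=e^{-O(\sigma r)}$, by~\eqref{eq:margin} and Lemma~\ref{lem:phi}(b). This proves~\eqref{eq:simple}.

\paragraph{Four Estimates.}
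Let $\eta:=1/200$.

\emph{(i) For every formula, $W\{y_0\ge\eta\}\le\cE\Theta$.}
On $P\cap\{y_0\ge\eta\}$, (L4) gives $p_v,p_v'\ge\eta/4$. So $f\le(\delta_0/2)^{-\tau_0}(4/\eta)^{2\tau r}\le\cE\Theta$, and~\eqref{eq:simple} applies.

\emph{(ii) For every formula, $|W|\ge\Theta/\cE$.}
The box with $p_0\in[2\delta_0,3\delta_0]$ and $p_v,p_v'\in[2/3,3/4]$ lies in $P^-$, since every $u_{v,\ell}$ and $u'_{v,\ell}$ is at least $2B/3$ on it.
Its $\omega$-measure is at least $10^{-d}$, and $f\ge(3\delta_0)^{-\tau_0}$ on it.

\emph{(iii) For a satisfiable formula, $|W|\ge\Theta\Delta/\cE$.}
Let $(\ell_v)$ be a conflict-free labeling. Consider the box with $y_0\in[0,\delta]$ and $u_{v,\ell_v},u'_{v,\ell_v}\in[2,3]$.
On it, $p_v,p_v'\ge2B^{-q}$, so (L1), (L4) and (L5) have margin at least $\delta$.
In (L2), the first term is at least $2$ if $\ell\ge\ell_v$, and the second is at least $2$ otherwise.
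In (L3), one of the two labels differs from the chosen one, so one of the four terms is at least $2B$.
The box therefore lies in $P^-$.
Its $\omega$-measure is at least $\delta\,10^{-d}\ge B^{-r}10^{-d}$, and $f\ge(9\delta)^{-\tau r}$ on it.

\emph{(iv) For a far formula, $W\{y_0\le1-\eta\}\le\cE\Theta/\Delta$.}
Fix $y\in P$ with $p_0\ge\eta$.
Let $\ell_v$ be the least $\ell$ with $u_{v,\ell}\ge1/4$. It exists because $u_{v,q}\ge1/2$.
Then also $u'_{v,\ell_v}\ge1/4$, by (L1) if $\ell_v=1$ and by (L2) with $\ell=\ell_v-1$ otherwise. Thus $p_vp_v'\ge\delta/16$ for every $v$.
By (L3), the groups with $u_{v,\ell_v}+u'_{v,\ell_v}<B/4$ form a conflict-free partial labeling.
At least $\kappa r$ groups remain, and each of them has $p_vp_v'\ge\delta B/32$. Therefore
\[
f\le\eta^{-\tau_0}(\delta/32)^{-\tau r}B^{-\kappa\tau r}\le\cE\Theta/\Delta,
\]
and~\eqref{eq:simple} applies because $\Theta/\Delta\ge1$.

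\paragraph{Conclusion.}
For a satisfiable formula, (i) and (iii) bound the posterior probability of $y_0\ge\eta$. For a far formula, (ii) and (iv) bound that of $y_0\le1-\eta$.
In both cases, for a constant $C$ independent of $c_1$, the bound is
\[
e^{C\sigma r}B^{Cr}/\Delta=\exp\Big(C\sigma r-\big(\tfrac\kappa2(\sigma-1)-C\big)\,r\ln B\Big).
\]
Choose $c_1$ so small that $\sigma\ge2+4C/\kappa$. The bound is then at most $\exp(\sigma r(C-\frac\kappa4\ln B))$, which tends to zero.

Finally, $\theta_1=A_0y_0/|g|$.
The coefficient of $y_0$ is $1$ in (L5) and at most $2$ in every other constraint, so $K^7\le A_0\le K^7+2K^6$.
By Lemma~\ref{lem:gamma}(a), $A_0/|g|\to1$ in probability.
Since $\theta_1\in[0,1]$, its posterior mean is at most $\eta+o(1)$ for a satisfiable formula, and at least $1-\eta-o(1)$ for a far one. \qed

\subsection{Proof of Theorem~\ref{thm:time-lb}}

Let $\psi(K):=c_1\bar s(K)\ln\ln K$, so that $\psi(K)/\ln K\to\infty$.
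Given a formula with a large number $M$ of clauses, take the least $K\ge3$ with $\psi(K)\ge M$.
Since $\psi(K-1)<M$, we have $\ln K=o(M)$. The growth condition on schedules gives $\psi(K)\le3M$.
Lemma~\ref{lem:reduction} therefore applies, and it produces its document in time $2^{o(M)}$.

Each of the three tasks separates the two cases of the lemma. This is immediate for the posterior mean.
For sampling, $\E[\theta_1\mid z]=(N_1+\alpha)/(N+K\alpha)$, so the posterior means of $N_1/N$ and $\theta_1$ differ by $o(1)$.
By Markov's inequality, the event $N_1>N/2$ has probability at least $0.97$ in one case and at most $0.03$ in the other. A sample within total variation $1/4$ thus decides correctly with probability at least $0.72$.
For the likelihood, the posterior mean of $\theta_1$ equals $Z_\alpha'/Z_\alpha$, where $Z_\alpha'$ belongs to the document extended by the first unit vector.
Estimates within a factor $2$, amplified by taking medians, give this ratio within a factor $4$, and $4\cdot0.01<0.99/4$.

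An algorithm with running time $O((\ln K)^{c\bar s})$ would thus decide the formula in time $2^{o(M)}+O(e^{3cM/c_1})$. For small enough $c$, this contradicts Gap-ETH.
The last claim of the theorem holds because $(\ln K)^{c\bar s}=K^{\omega(1)}$. \qed

\end{document}
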